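# The flow rate as a second control of a road de-icing device: Intermittent versus steady pumping

Claude

*Autonomous unpublished manuscript*

## Abstract

Bernardin, Lemoine and Münch model a road heated by a buried coolant with a two dimensional advection-diffusion equation and a Stefan-Boltzmann boundary condition. We ask whether the pump of this device should run at its full capacity $V$. We work in a time-periodic regime, with a bounded inlet temperature, during a cold spell whose heat demand is analytic in time (constant weather, for instance). The *waste* is the net heat spent beyond what would hold the surface exactly at the prescribed threshold.

As $V\to\infty$, the least waste of a steady pump is of order $V^{-1/2}$. An intermittent pump, synchronized with the inlet temperature, wastes at most $\exp(-\gamma\sqrt V)$. No schedule wastes less than $\exp(-C\sqrt V(\log V)^{3/4})$. The upper bound follows from a result valid for any periodic weather: seen from the surface, the two scalar controls reproduce a distributed heater, with any Lipschitz temperature profile strictly within the inlet bounds, up to an error $\exp(-\gamma\sqrt V)$.

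**Keywords:** Optimal control, Advection-diffusion equation, Unilateral constraint, Periodic operation, Carleman estimate, De-icing

# 1 Introduction

## 1.1 Context

Bernardin, Lemoine and Münch [1], extending the one dimensional study [2], consider a road kept free of ice by a warm coolant flowing through a porous layer. They optimize the inlet temperature. In their model the flow rate may depend on time, but it is a datum, and it is constant in their computations.

The coolant loses heat as it crosses the road, so the upstream part has to be overheated in order to protect the downstream edge. The obvious remedy is to pump as fast as possible. We show that this is a poor use of a powerful pump. It is much better to fill the layer quickly with a well chosen temperature profile, let the coolant rest, and start again. The inlet temperature, a function of time, then acts as a function of space, while the upper layer of the road filters out the oscillations.

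## 1.2 The advection-diffusion model

The road occupies $\Omega=(0,L)\times(0,h_e)$, where $y$ is the depth. The porous layer corresponds to $y\in I=(a,b)$, with $0<a<b<h_e$. The surface, the inlet and the outlet are
$$\Sigma_b=(0,L)\times\{0\},\qquad \Sigma_c=\{0\}\times I,\qquad \Sigma_d=\{L\}\times I .$$
The heat capacity $c(y)$ and the conductivity $k(y)$ are positive and constant on each of finitely many layers. They equal $c_1,k_1$ on $(0,a)$ and $c_2,k_2$ on $I$. We put $\kappa_i=k_i/c_i$.

Data, controls and temperatures are $T$-periodic in time. We write $\mathbb T=\mathbb R/T\mathbb Z$ and denote by $\langle\cdot\rangle$ the mean over $\mathbb T$. The periodic version of system (7) of [1] is
$$
\begin{cases}
c\,\partial_t\theta-\operatorname{div}(k\nabla\theta)+v(t)1_I(y)\,\partial_x\theta=0, & \Omega\times\mathbb T,\\
\theta=q(t), & \Sigma_c\times\mathbb T,\\
k\,\partial_y\theta=g(t,\theta), & \Sigma_b\times\mathbb T,\\
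k\,\partial_n\theta=0, & (\partial\Omega\setminus(\Sigma_b\cup\Sigma_c))\times\mathbb T,
\end{cases}\tag{1}
$$
where
$$g(t,s)=\sigma\varepsilon(t)|s|^3s+f_2(t)s-f_1(t),\qquad\sigma>0 .$$
The weather is described by the continuous functions $\varepsilon>0$ and $f_1,f_2\ge0$ on $\mathbb T$. The flow rate $v$ is proportional to the hydraulic load.

## 1.3 The optimal control problem

We fix a threshold $\underline\theta>0$, a maximal inlet temperature $M$ and a minimal flow rate $v_0\ge0$. The saturation condition of [1] corresponds to $v_0>0$. Given a capacity $V>v_0$, a pair $(q,v)\in H^1(\mathbb T)\times L^\infty(\mathbb T)$ is *admissible* if
$$0<q\le M,\qquad v_0\le v\le V,\qquad \theta\ge\underline\theta\ \text{ on }\Sigma_b\times\mathbb T .$$
Its cost is the mean net power supplied to the road, which by the heat balance equals the mean power lost through the surface:
$$P(q,v)=\Big\langle\int_0^L g(t,\theta(x,0,t))\,dx\Big\rangle .$$

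This cost differs from the energy $E_h$ of [1] in two ways: it counts conduction through the inlet, and it credits heat recovered from the outgoing coolant. The first change is needed once $v$ is a control, since $E_h$ vanishes for $v=0$ although the inlet still heats the road. We make no claim about $E_h$.

Let $\Phi(t)=g(t,\underline\theta)$ be the heat demand. Since $g$ increases with the temperature, the *waste* $W(q,v)=P(q,v)-L\langle\Phi\rangle$ of an admissible pair is non-negative. We study
$$W_{\rm opt}(V)=\inf_{(q,v)\text{ admissible}}W(q,v),\qquad W_{\rm st}(V)=\inf_{\substack{(q,v)\text{ admissible}\\ v\text{ constant}}}W(q,v).\tag{2}$$
In both problems $q$ may depend on time. Zero waste would correspond to the periodic profile $\Theta(y,t)$ defined by
$$c\,\partial_t\Theta=\partial_y(k\,\partial_y\Theta)\ \ (0<y<b),\qquad \Theta(0,t)=\underline\theta,\qquad k_1\partial_y\Theta(0,t)=\Phi(t).$$
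Our assumption on the cold spell is
$$\Phi\text{ is real analytic},\qquad 0<\Theta(a,t)<M\quad\text{and}\quad \partial_y\Theta(a^-,t)>0\quad\text{for all }t.\tag{H}$$
The Fourier coefficients of an analytic $\Phi$ decay exponentially, while solving in $y$ multiplies the $n$-th one by at most $Ce^{C\sqrt{|n|}}$. Hence $\Theta$ exists and is smooth on $[0,a]\times\mathbb T$ and on $[a,b]\times\mathbb T$. For constant weather, (H) reads $\Phi>0$ and $\underline\theta+a\Phi/k_1<M$: heating is needed, and the coolant can be hot enough.

Under (H), we prove that for all large $V$
$$\gamma V^{-1/2}\le W_{\rm st}(V)\le CV^{-1/2},\qquad e^{-C\sqrt V(\log V)^{3/4}}\le W_{\rm opt}(V)\le e^{-\gamma\sqrt V}.\tag{3}$$
Here and below, $\gamma$ and $C$ are positive constants, independent of $V$ and of the controls, which may change from line to line.

Section 2 gives estimates for (1) that are uniform in the flow rate. In Section 3 we show that an intermittent pump imitates a distributed heater (see Theorem 1) and deduce the upper bounds in (3) (see Theorem 2). Section 4 contains the lower bounds for an arbitrary pump (see Theorem 3) and for a steady one (see Theorem 4). Section 5 lists what remains open.

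We know of no earlier estimate of the values (2). The closest works concern other devices. Tang et al. [3] proposed short valve openings for radiant slabs and studied them numerically and experimentally. Yevgenieva, Zuyev, Benner and Seidel-Morgenstern [4] modulate both the flow rate and the inlet concentration of a one dimensional plug flow reactor, and gain about 25% over steady operation in their case study. Pulsing and joint modulation are therefore known ideas. What is new here is the passage from a power law to a stretched exponential, with the sharp exponent $1/2$.

The use of a flow to spread a localized control goes back to Coron [5]; see [6] for finite dimensional controls and [7] for the related idea of a scanning point sensor. The boundary layer of Section 4.4 is of Lévêque type [8]. Carleman estimates with discontinuous coefficients are studied for instance in [9]. Treating our drift as a lower order term in such an estimate calls for a parameter at least of order $V$. We get close to $\sqrt V$ by first averaging in $x$ with Ehrenpreis cut-off functions [10, Section 1.4].

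# 2 Analysis of the boundary value problem (1)

## 2.1 Weak formulation and maximum principle

Let $H=\{\varphi\in H^1(\Omega):\varphi=0\text{ on }\Sigma_c\}$ and
$$\mathcal W=\{z\in L^2(\mathbb T;H^1(\Omega)):\ c\,\partial_tz\in L^2(\mathbb T;H')\}.$$
For $z\in\mathcal W$ and $\varphi\in L^2(\mathbb T;H)$ we put
$$(\mathcal Lz)(\varphi)=\int_{\mathbb T}\Big[(c\,\partial_tz,\varphi)_{H',H}+\int_\Omega \big(k\nabla z\cdot\nabla\varphi+v1_I\,\partial_xz\,\varphi\big)\Big]dt .$$
Thus $\mathcal Lz$ includes the flux $k\partial_nz$ on $\partial\Omega\setminus\Sigma_c$. If $\delta_e$ denotes length measure on $\{y=e\}$, system (1) reads
$$\mathcal L\theta+g(t,\theta)\delta_0=0,\qquad\theta=q\text{ on }\Sigma_c .$$
We fix $M_1\ge M$ such that $g(\cdot,M_1)\ge0$.

**Lemma 1.** *Let $v\in L^\infty(\mathbb T)$, $v\ge0$, and $q\in H^1(\mathbb T)$.*

1. *If $w\in\mathcal W$, $w\le0$ on $\Sigma_c$ and $(\mathcal Lw)(w^+)\le0$, then $w\le0$.*
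2. *For $F\in L^2(\mathbb T;H')$, there is a unique $z\in\mathcal W$ with $\mathcal Lz=F$ and $z=q$ on $\Sigma_c$.*
3. *If $0\le q\le M$, then (1) has a unique bounded solution $\theta\in\mathcal W$, and $0\le\theta\le M_1$. It lies above every subsolution and below every supersolution whose trace on $\Sigma_b$ is bounded.*

*Proof.* In the first item, the time derivative contributes zero, by mollification in time and periodicity. Hence
$$\int_{\mathbb T}\int_\Omega k|\nabla w^+|^2+\frac12\int_{\mathbb T}\int_{\Sigma_d}v\,(w^+)^2\le0,$$
and $w^+=0$. As $g$ is increasing, this also gives the uniqueness and comparison statements.

For existence, subtract $q$ and, in the third item, truncate $g$ outside $[0,M_1]$. The initial value problem is then well posed by the theory of monotone operators [11]. The energy estimate and the Poincaré inequality in $H$ show that the period map is a strict contraction of $L^2(\Omega;c\,dx\,dy)$. Its fixed point gives the periodic solution. Comparison with the constants $0$ and $M_1$ removes the truncation. $\square$

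The same proof applies on a subrectangle with Dirichlet conditions on additional sides, and to initial value problems. We use these variants freely.

## 2.2 A barrier for a frequently renewed coolant

Temperature profiles are transported in the porous layer by the displacement
$$X(t)=\frac1{c_2}\int_0^tv .$$
We say that $v\ge0$ *renews the layer in time $\tau$* if $T/\tau$ is an integer, $v$ is $\tau$-periodic and $X(\tau)\ge L$.

**Lemma 2.** *Assume that $v$ renews the layer in a small enough time $\tau$. Let $F=F(y)\ge0$ be bounded and let $F_0\ge0$ be a constant. There is a Lipschitz function $B\ge0$ on $\overline\Omega\times\mathbb T$ such that $\mathcal LB\ge F+F_0\delta_a$ and*
$$B\le C\sqrt\tau\Big(F_0+\int_{(0,h_e)\setminus I}F\,dy\Big)+C\tau\sup_IF\qquad\text{for }a\le y\le b .$$

*Proof.* The function
$$u(x,t)=3-\frac t\tau+\frac{X(t)-x}{X(\tau)}$$
is $\tau$-periodic and affine in $x$. It satisfies $1\le u\le4$, $\partial_xu<0$ and $c_2\partial_tu+v\partial_xu=-c_2/\tau$.

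Let $\lambda^2=c_2/(16k_2)$. On $I$ define
$$\psi=\sin\Big(\min\Big\{\frac{\lambda\operatorname{dist}(y,\{a,b\})}{\sqrt\tau},\frac\pi2\Big\}\Big),\qquad\Psi=\psi+\psi^2,$$
and put $\Psi=0$ outside $I$. For small $\tau$, $\Psi$ is $C^{1,1}$ on $I$, and
$$\Psi''\ge\frac{\lambda^2}\tau(2-4\Psi),\qquad\Psi'(a^+)=-\Psi'(b^-)=\frac\lambda{\sqrt\tau}.$$

Put $B_0=8-\Psi u\in[0,8]$. Inside the porous layer,
$$\mathcal LB_0=\frac{c_2\Psi}\tau+k_2u\Psi''\ge\frac{c_2\Psi+2k_2\lambda^2-16k_2\lambda^2\Psi}{\tau}=\frac{2k_2\lambda^2}\tau .$$
The corners of $\Psi$ contribute $k_2\lambda\tau^{-1/2}u(\delta_a+\delta_b)$, and the flux on $\Sigma_d$ is non-negative. Therefore
$$\mathcal LB_0\ge\gamma\big(\tau^{-1}1_I+\tau^{-1/2}(\delta_a+\delta_b)\big).$$

Next, let $\beta(y)\ge0$ vanish on $[a,b]$ and solve $-(k\beta')'=F$ elsewhere, with $\beta'(0)=\beta'(h_e)=0$. Then
$$\mathcal L\beta=F(1-1_I)-\Big(\int_0^aF\Big)\delta_a-\Big(\int_b^{h_e}F\Big)\delta_b .$$
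Adding a suitable multiple of $B_0$ to $\beta$ gives $B$. $\square$

## 2.3 The upper layer

In $\Omega_1=(0,L)\times(0,a)$ there is no drift and the sides are insulated. We expand functions in the modes $\cos(\xi x)e^{i\omega t}$, with $\xi\in\frac\pi L\{0,1,\dots\}$ and $\omega\in\frac{2\pi}T\mathbb Z$. The coefficients of a solution of the heat equation in $\Omega_1$ satisfy
$$\hat z''=\mu^2\hat z,\qquad\mu=(\xi^2+i\omega/\kappa_1)^{1/2},$$
where
$$\operatorname{Re}\mu\ge|\mu|/\sqrt2,\qquad|\cosh(\mu a)|\ge\gamma\, e^{\gamma(\xi+\sqrt{|\omega|})}.\tag{4}$$
For a bounded function $f(x,t)$, let $z_f$ solve $\mathcal Lz_f=-f\delta_0$ with $z_f=0$ on $\Sigma_c$.

**Lemma 3.** *If $v$ renews the layer in a small enough time $\tau$, then $|z_f|\le C\sqrt\tau\,\|f\|_{L^1}$ for $a\le y\le b$.*

*Proof.* Let $E$ solve the heat equation in $\Omega_1\times\mathbb T$ with insulated sides, $k_1\partial_yE=f$ at $y=0$ and $E=0$ at $y=a$. Extend it by zero. Its flux $\tilde f=k_1\partial_yE(\cdot,a^-,\cdot)$ has coefficients $\hat f/\cosh(\mu a)$, so $\|\tilde f\|_\infty\le C\|f\|_{L^1}$ by (4). Since $\mathcal L(z_f-E)=-\tilde f\delta_a$, Lemmas 1 and 2 give the result. $\square$

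Let $r$ be Lipschitz on $[0,L]\times\mathbb T$, with $0<r<M$. We denote by $\theta_r$ the periodic solution of the heat equation in $\Omega_1$ with insulated sides and
$$k_1\partial_y\theta_r=g(t,\theta_r)\ \text{ at }y=0,\qquad\theta_r=r\ \text{ at }y=a .$$
This is the temperature produced by a distributed heater placed at depth $a$. It satisfies $0\le\theta_r\le M_1$. The next lemma reduces the approximation of $\theta_r$ to a linear problem.

**Lemma 4.** *Let $f=g(t,\theta_r)|_{\Sigma_b}$ and $0\le q\le M$. Let $\vartheta$ solve $\mathcal L\vartheta=-f\delta_0$ with $\vartheta=q$ on $\Sigma_c$. If $|\vartheta-\theta_r|\le\eta$ on $\Sigma_b\times\mathbb T$, then the solution of (1) satisfies $|\theta-\theta_r|\le2\eta$ there.*

*Proof.* On the surface, $g(t,\vartheta-\eta)\le f\le g(t,\vartheta+\eta)$. So $\vartheta-\eta$ is a subsolution of (1) and $\vartheta+\eta$ is a supersolution. $\square$

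# 3 Analysis of the optimal control problem (2): upper bounds

## 3.1 The pumping schedule

Fix $\nu_0\in(0,1/6]$. For large $V$, put
$$t_f=\frac{2Lc_2}{V-v_0},\qquad\tau=\frac T{\lfloor\nu_0T/t_f\rfloor},\qquad\nu=\frac{t_f}\tau\in\Big[\frac{\nu_0}2,\nu_0\Big],\qquad K=\sqrt{\frac\nu\tau}\ \ge\ \gamma\nu_0\sqrt V .$$
The pump works in short flushes:
$$v=V\ \text{ on }J=[2\nu\tau,3\nu\tau]+\tau\mathbb Z,\qquad v=v_0\ \text{ elsewhere}.\tag{5}$$
This schedule renews the layer in time $\tau$. Moreover, $X_0(t)=X(t)-v_0t/c_2$ belongs to $2L\mathbb Z$ for $t\notin J$.

Let $\mathcal E$ be the space of real combinations of the modes with $\xi\le K$ and $|\omega|\le K^2$, equipped with the supremum norm. Its elements are even and $2L$-periodic in $x$. To $G\in\mathcal E$ we associate the inlet temperature
$$q_G(t)=G(X_0(t),t),$$
which is Lipschitz and $T$-periodic. Let $\zeta_G$ solve $\mathcal L\zeta_G=0$ with $\zeta_G=q_G$ on $\Sigma_c$. The next lemma shows that the flushes impose the profile $G$ at the top of the porous layer, up to an error that is small on average.

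**Lemma 5.** *There is $C$, independent of $\nu_0$, such that for $V$ large enough and all $G\in\mathcal E$,*
$$|\zeta_G(x,a,t)-G(x,t)|\le C\sqrt{\frac{\nu\tau}{t-n\tau}}\ \|G\|_\infty,\qquad n\tau<t\le(n+1)\tau,\quad n\in\mathbb Z .$$

*Proof.* Assume $\|G\|_\infty=1$, so that $|\zeta_G|\le1$. Bernstein's inequality gives $|G_x|\le K$ and $|G_{xx}|,|G_t|\le K^2$. Write $y_I=\operatorname{dist}(y,I)$. Fix a smooth $\chi_0:[0,\infty)\to[0,1]$, equal to $1$ near $0$ and to $0$ on $[1,\infty)$.

**An approximate solution.** Put
$$R=\chi_0(Ky_I)\,G\big(x-1_I(y)X_0(t),\,t\big).$$
Then $|R|\le1$ and $R=q_G$ on $\Sigma_c$. The function $R$ is discontinuous only on
$$\Gamma=\{y\in\{a,b\},\ t\in J\}.$$
In the porous layer, $(c_2\partial_t+v\partial_x)R=c_2G_t+v_0G_x$, evaluated at the shifted point. Hence, away from $\Gamma$, $\mathcal LR$ consists of a function bounded by $CK^21_{\{y_I\le1/K\}}$ and a flux on $\Sigma_d$ bounded by $k_2K$.

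**A barrier at the outlet.** Let
$$B_1=K\tau^{-1/2}\big((x-L+\sqrt\tau)^+\big)^2\chi_0(y_I/\sqrt\tau).$$
We have $0\le B_1\le\sqrt\nu$ and $\partial_xB_1\ge0$. Its boundary flux is non-negative and equals $2k_2K$ on $\Sigma_d$. The interior part of $\mathcal LB_1$ is at least $-C\sqrt\nu\,\tau^{-1}1_{\{y_I\le\sqrt\tau\}}$.

**A barrier at $\Gamma$.** For $e\in\{a,b\}$, let $s_e(y)=\int_e^y\sqrt{c/k}$. The function $t^{-1/2}\exp(-s_e^2/(4t))$ solves the heat equation in the two layers adjacent to $e$. It also satisfies the transmission conditions at $e$, because its $y$-derivative vanishes there.

Let $\chi_e(y)\in[0,1]$ be a fixed cut-off, supported inside these two layers and equal to $1$ near $e$. Let $j(t)$ be the piecewise affine function equal to $0$ on $[0,\nu\tau]$, to $1$ on $[2\nu\tau,\tau/2]$ and to $0$ at $\tau$. Define
$$S(y,t)=4j(t)\sqrt{\frac{\nu\tau}t}\ \sum_{e\in\{a,b\}}\chi_e(y)\exp\Big(-\frac{s_e(y)^2}{4t}\Big),\qquad0<t\le\tau,$$
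and extend it $\tau$-periodically. On $\Gamma$ we have $S\ge4/\sqrt3>2$.

The negative terms in $\mathcal LS$ come from $j'=-2/\tau$ on $(\tau/2,\tau)$ and from the derivatives of $\chi_e$, which are supported away from $e$. Thus
$$\mathcal LS\ge-C\sqrt\nu\,\tau^{-1}\sum_e\exp\big(-s_e^2/(8\tau)\big).$$

**Comparison.** Apply Lemma 2 with $F_0=0$ and
$$F=CK^21_{\{y_I\le1/K\}}+\frac{C\sqrt\nu}\tau\Big(1_{\{y_I\le\sqrt\tau\}}+\sum_e\exp\big(-s_e^2/(8\tau)\big)\Big).$$
Since $K\sqrt\tau=\sqrt\nu$, we obtain $B\ge0$ with $\mathcal LB\ge F$ and $B\le C\sqrt\nu$ for $a\le y\le b$.

Choose a smooth $\phi(y,t)\in[0,1]$, equal to $1$ near $\Gamma$ and compactly supported in $\{S>2\}$. Then $(1-\phi)R$ is Lipschitz. Consider
$$w=\pm\big(\zeta_G-(1-\phi)R\big)-S-B_1-B\in\mathcal W .$$
We have $w<0$ on $\{S>2\}$ and $w\le0$ on $\Sigma_c$. In particular $w^+$ vanishes near the support of $\phi$, so the three previous steps give $(\mathcal Lw)(w^+)\le0$. By Lemma 1, $w\le0$.

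At $y=a$ this yields $|\zeta_G-G|\le S+C\sqrt\nu$ wherever $S\le2$. The same bound is trivial where $S>2$. Since $S\le8\sqrt{\nu\tau/t}$ on $(0,\tau]$, the lemma follows. $\square$

## 3.2 Imitation of a distributed heater

The next result does not use (H).

**Theorem 1.** *Let $r$ be Lipschitz on $[0,L]\times\mathbb T$, with $0<r<M$. There are $\gamma,V_0>0$ with the following property. For every $V\ge V_0$, there exist a flow rate $v:\mathbb T\to\{v_0,V\}$ and a Lipschitz inlet temperature $q:\mathbb T\to(0,M)$ such that the solution of (1) satisfies*
$$|\theta-\theta_r|\le e^{-\gamma\sqrt V}\qquad\text{on }\Sigma_b\times\mathbb T .$$
*The constants depend on $r$ only through a bound on its Lipschitz constant and a positive lower bound on $\min(r,M-r)$.*

*Proof.* **A filter.** We use the schedule (5). Let $\varrho$ be a real even Schwartz function whose Fourier transform equals $1$ on $[-\frac12,\frac12]$ and is supported in $[-1,1]$. Extend functions of $(x,t)$ evenly and $2L$-periodically in $x$, and let $\Pi$ be convolution with $K^3\varrho(Kx)\varrho(K^2t)$.

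The operator $\Pi$ maps $L^\infty$ into $\mathcal E$, with norm at most $C$. It preserves the *low* coefficients, namely those with $\xi\le K/2$ and $|\omega|\le K^2/2$. Also $\|\Pi r-r\|_\infty\le C\operatorname{Lip}(r)/K$.

Since $K^2\tau\le1$, splitting the line into periods shows that every $\tau$-periodic function $p\ge0$ satisfies
$$\int_{\mathbb R} K^2|\varrho(K^2(t-s))|\,p(s)\,ds\le C\langle p\rangle .$$
Writing $\mathcal TG=\zeta_G(\cdot,a,\cdot)$, we deduce from Lemma 5 that
$$\|\Pi(G-\mathcal TG)\|_\infty\le C\sqrt{\nu_0}\,\|G\|_\infty,\qquad G\in\mathcal E.\tag{6}$$

**Choice of the profile.** Let $f=g(t,\theta_r)|_{\Sigma_b}$. For small $\nu_0$, estimate (6) and the contraction principle give $G\in\mathcal E$ such that
$$G=\Pi\big(G-\mathcal TG+r-z_f(\cdot,a,\cdot)\big).\tag{7}$$
By Lemma 3, $\|G\|_\infty\le C$ and
$$\|G-r\|_\infty\le C\big(\sqrt{\nu_0}+\sqrt\tau+\operatorname{Lip}(r)/K\big).$$
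We fix $\nu_0$ so small that $0<G<M$ for all large $V$, and take $q=q_G$.

**The error at the surface.** The function $\vartheta$ of Lemma 4 is $z_f+\zeta_G$. The difference $D=\vartheta-\theta_r$ solves the heat equation in $\Omega_1$, with zero flux at the surface and on the sides. Therefore
$$\hat D(0)=\hat D(a)/\cosh(\mu a).$$
The trace of $D$ at $y=a$ is bounded by $C$, and its low coefficients vanish by (7). Summing the other modes with (4) gives $|D|\le Ce^{-\gamma K}$ on $\Sigma_b\times\mathbb T$. Lemma 4 concludes the proof. $\square$

## 3.3 Consequences for the waste

**Theorem 2.** *Assume (H). For all large $V$,*
$$W_{\rm opt}(V)\le e^{-\gamma\sqrt V},\qquad W_{\rm st}(V)\le CV^{-1/2}.$$
*The first bound is achieved by a pair with $v(t)\in\{v_0,V\}$ and $\underline\theta\le\theta\le\underline\theta+e^{-\gamma\sqrt V}$ on $\Sigma_b\times\mathbb T$.*

*Proof.* Let $r=\Theta(a,\cdot)+s$ with $s>0$ small. Let $C_g$ be a Lipschitz constant of $g(t,\cdot)$ on $[\underline\theta,\underline\theta+1]$, uniform in $t$, and put $C_1=1+C_ga/k_1$. For the problem defining $\theta_r$, the function $\Theta+s(1+C_gy/k_1)/C_1$ is a subsolution and $\Theta+s$ is a supersolution. Hence
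$$\underline\theta+s/C_1\le\theta_r\le\underline\theta+s\qquad\text{on }\Sigma_b\times\mathbb T.\tag{8}$$

**Intermittent pump.** Theorem 1 applies uniformly for small $s$. With $s=C_1e^{-\gamma\sqrt V}$, it gives an admissible pair whose overshoot $\theta-\underline\theta$, and hence whose waste, is at most $Ce^{-\gamma\sqrt V}$. Decreasing $\gamma$ absorbs the constant.

**Steady pump.** Take $v=V$ and $q=r$. The layer is renewed in a time $\tau\le C/V$. With $f$ and $\vartheta$ as in Lemma 4, the function $\vartheta-z_f-r$ vanishes on $\Sigma_c$ and satisfies
$$\mathcal L(\vartheta-z_f-r)=-c\,r'(t).$$
Lemmas 1–3 give $|\vartheta-r|\le CV^{-1/2}$ at $y=a$. By the maximum principle in $\Omega_1$ and Lemma 4, $|\theta-\theta_r|\le CV^{-1/2}$ on the surface, uniformly for small $s$. We conclude from (8), taking for $s$ a large multiple of $V^{-1/2}$. $\square$

# 4 Analysis of the optimal control problem (2): lower bounds

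Throughout this section (H) holds, $(q,v)$ is admissible, $W=W(q,v)$, and $z=\theta-\Theta$ for $0<y<b$. The function $z$ is bounded by $C$. On the surface,
$$0\le\gamma z\le k_1\partial_yz=g(t,\theta)-\Phi\le C,\qquad\Big\langle\int_0^Lk_1\partial_yz\,dx\Big\rangle=W.\tag{9}$$

The argument has two parts. A very small waste forces averages of $\theta$ to follow $\Theta$ some distance into the porous layer, where $\Theta$ increases with depth. On the other hand, the coolant enters at a temperature independent of depth, and needs time to lose this property.

By (H), we can fix $\ell_0<(b-a)/2$ and $\gamma_0>0$ such that $\partial_y\Theta\ge\gamma_0$ for $a<y\le a+2\ell_0$. We then fix $\rho\in(0,L/4)$ with
$$32M_1L\rho/\ell_0^2\le\gamma_0\ell_0/2.\tag{10}$$

## 4.1 From the surface to the porous layer

**Lemma 6.** *If $W\le w$ with $0<w\le e^{-4}$, then*
$$\|z(\cdot,y,\cdot)\|_{L^2((0,L)\times\mathbb T)}\le Cw^{(a-y)/(6a)},\qquad0<y<a .$$

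*Proof.* By (9), the traces of $z$ and $\partial_yz$ at $y=0$ have $L^2$ norm at most $C\sqrt w$. Let $\mu_0=\log(1/w)/(4a)\ge1/a$. For $|\mu|\le\mu_0$,
$$|\hat z(y)|\le e^{\mu_0a}\big(|\hat z(0)|+a|\hat z'(0)|\big).$$
For $|\mu|>\mu_0$,
$$|\hat z(y)|=\Big|\hat z(a)\frac{\sinh\mu y}{\sinh\mu a}+\hat z(0)\frac{\sinh\mu(a-y)}{\sinh\mu a}\Big|\le Ce^{-\mu_0(a-y)/\sqrt2}|\hat z(a)|+C|\hat z(0)|.$$
Parseval's identity bounds the norm by $Cw^{1/4}+Cw^{(a-y)/(4\sqrt2a)}$, which gives the result. $\square$

Let $N$ be a large integer. Convolving $N+2$ mollifiers of radius $\rho/(N+2)$ gives a function $\chi\in C_c^\infty(-\rho,\rho)$ with
$$\chi\ge0,\qquad\int\chi=1,\qquad\|\chi^{(j)}\|_{L^1}\le(C_0N)^j\quad(0\le j\le N+2).$$
For $\rho<x<3\rho$, put
$$Z=\chi*_xz,\qquad A=eC_0N,\qquad m_j=A^{-j}\partial_x^jZ,\qquad m=(m_0,\dots,m_N).$$
Then $|m_j|\le Ce^{-j}$ for $j\le N+2$. In particular, the Euclidean norm $|m|$ is bounded independently of $N$.

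**Lemma 7.** *There are $N_0$ and $C_2$ such that, if $N_0\le N\le V$ and $W\le\exp(-C_2N^{3/4}\sqrt V)$, then*
$$\|m\|_{L^2((\rho,3\rho)\times(a,a+V^{-1/2})\times\mathbb T)}\le e^{-N/20}.$$

*Proof.* **Rescaling.** Let $d=\gamma_1N^{1/4}V^{-1/2}$, where $\gamma_1\le1$ will be fixed below. Use the variable
$$s=d^{-1}\int_a^y\sqrt{c/k}\ \in(-4,4).$$
For large $N_0$, this range lies within $0<y<b$. Put $Q=d^2\partial_t-\partial_s^2$. For $s\ne0$,
$$Qm_j=d^2\Big(\frac kcA^2m_{j+2}-\frac v{c_2}1_{\{s>0\}}Am_{j+1}\Big).$$
Since $N\le V$, it follows that
$$|Qm|\le C\gamma_1^2N^{3/2}\big(|m|+e^{-N}\big).$$

**Removing the interface.** At $s=0$, both $m$ and $\sqrt{ck}\,\partial_sm$ are continuous. Let
$$\alpha=\frac{2\sqrt{c_2k_2}}{\sqrt{c_1k_1}+\sqrt{c_2k_2}},\qquad U(s)=\begin{cases}m(s),&s<0,\\ \alpha m(s)+(1-\alpha)m(-s),&s>0.\end{cases}$$
Then $U$ and $\partial_sU$ are continuous at $0$, as one checks on each Fourier coefficient in time. Thus $QU$ has no Dirac part, and
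$$|QU(s)|\le C\gamma_1^2N^{3/2}\big(|U(s)|+|U(-|s|)|+e^{-N}\big).\tag{11}$$
In particular, $\partial_tU$ and $\partial_s^2U$ are locally square integrable.

**A Carleman estimate.** Let $\varphi(s)=\lambda(4-s)^2/2$. Norms below are $L^2$ norms in $(x,s,t)$, and a subscript indicates the range of $s$. If $u$ is periodic in time and compactly supported in $|s|<3$, then
$$2\lambda^{3/2}\|e^\varphi u\|\le\|e^\varphi Qu\|.\tag{12}$$
Indeed, with $w=e^\varphi u$, the function $e^\varphi Qu$ is the sum of
$$-w_{ss}-\varphi'^2w\qquad\text{and}\qquad d^2w_t+2\varphi'w_s+\varphi''w .$$
Integration by parts shows that their scalar product equals
$$2\int\varphi''\big(|w_s|^2+\varphi'^2|w|^2\big)\ge2\lambda^3\|w\|^2 .$$

**Propagation of smallness.** Apply (12) with $\lambda=N/40$ to $u=\phi U$, where $\phi(s)$ is an even cut-off supported in $(-3,3)$ and equal to $1$ on $[-2,2]$. Since $\phi$ is even and $\varphi$ decreases, the two terms containing $U$ in (11) are absorbed by the left-hand side if $\gamma_1$ is small. This fixes $\gamma_1$, independently of $N$ and $V$.

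The commutator $[Q,\phi]U$ is supported in $2\le|s|\le3$. We use the interior energy estimate $\|U_s\|\le C(\|U\|+\|QU\|)$, whose right-hand side is taken on a larger interval. Together with (11), it bounds the norm of the commutator by $CN^{3/2}(\|m\|_{(-4,-1)}+e^{-N})$ on $(-3,-2)$, and by $CN^{3/2}$ on $(2,3)$.

The weight satisfies $\varphi\le49\lambda/2$ on $(-3,3)$, $\varphi\le2\lambda$ on $(2,3)$, and $\varphi\ge9\lambda/2$ on $(-1,1)$. Consequently,
$$\|m\|_{(0,1)}\le C\|U\|_{(-1,1)}\le Ce^{N/2}\big(\|m\|_{(-4,-1)}+e^{-N}\big)+Ce^{-N/16}.$$
For $s<-1$ we have $a-y\ge\sqrt{\kappa_1}\,d$. With $C_2=6a/(\gamma_1\sqrt{\kappa_1})$, Lemma 6 and Young's inequality give $\|m\|_{(-4,-1)}\le Ce^{-N}$. Hence $\|m\|_{(0,1)}\le Ce^{-N/16}$.

For large $N_0$, the interval $0<s<1$ covers $a<y<a+V^{-1/2}$, and the lemma follows. $\square$

## 4.2 Fresh coolant is nearly uniform in depth

For $0<\ell\le\ell_0$, put
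$$D_\ell(x,t)=\theta(x,a+\tfrac{3\ell}2,t)-\theta(x,a+\tfrac\ell2,t).$$

**Lemma 8.** *We have $|D_\ell(x,t)|\le8M_1Lx/\ell^2$. Moreover, if $s>0$ and $X(t)-X(t-s)\ge2L$, then*
$$|D_\ell(x,t)|\le M_1\big(e^{-L^2/(4\kappa_2s)}+e^{-\ell^2/(16\kappa_2s)}\big).$$

*Proof.* For $0<\eta<\ell$, the function
$$D=\theta(x,a+\ell+\eta,t)-\theta(x,a+\ell-\eta,t)$$
solves $\partial_tD+X'\partial_xD=\kappa_2\Delta D$ and satisfies $|D|\le M_1$. It vanishes at $\eta=0$ and has zero flux at $x=L$. It also vanishes at $x=0$, because $q$ does not depend on $y$.

For the first bound, compare $\pm D/M_1$ with the stationary supersolution
$$\big((2\eta/\ell-1)^+\big)^2+4x(2L-x)/\ell^2 .$$
For the second, compare $\pm D/M_1$, at times $t'\in(t-s,t)$, with
$$e^{\lambda(x-X(t')+X(t-s))+\kappa_2\lambda^2(t'-t+s)}+e^{\lambda'(\eta-\ell)+\kappa_2\lambda'^2(t'-t+s)},$$
where $\lambda=L/(2\kappa_2s)$ and $\lambda'=\ell/(4\kappa_2s)$. This function solves the equation and increases with $x$. It is at least $1$ at $t'=t-s$ and at $\eta=\ell$. In both cases we evaluate at $\eta=\ell/2$. $\square$

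## 4.3 Arbitrary pumping

**Theorem 3.** *Assume (H). For all large $V$,*
$$W_{\rm opt}(V)\ge\exp\big(-C\sqrt V(\log V)^{3/4}\big).$$

*Proof.* Let $N$ be the least even integer above $p\log V$, where the constant $p\ge200$ will be fixed below. It suffices to rule out a sequence $V\to\infty$ of admissible pairs with $W\le\exp(-C_2N^{3/4}\sqrt V)$. Suppose that such a sequence exists.

**Following the coolant.** Let $\tau$ be the largest number in $[0,T]$ such that $X(t_0+\tau)-X(t_0)\le\rho$ for some $t_0$, and fix such a $t_0$. For large $V$ we have $\tau\ge c_2\rho/V$. On $(\rho,2\rho)\times I\times(0,\tau)$, define
$$Y(x,y,t)=Z\big(x+X(t_0+t)-X(t_0),\,y,\,t_0+t\big).$$
Then $\partial_tY=\kappa_2\Delta Y$. With $d_0=V^{-1/2}$, the bounds on $m$ and Lemma 7 give
$$|\partial_x^jY|\le CA^j,\qquad\|\partial_x^jY\|_{L^2(\{a<y<a+d_0\})}\le A^je^{-N/20}\qquad(j\le N).\tag{13}$$
Since $\chi$ is a probability density, we also have, for $\ell\le\ell_0$,
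$$Y(x,a+\tfrac{3\ell}2,t)-Y(x,a+\tfrac\ell2,t)\le\sup_{(0,4\rho)\times\mathbb T}|D_\ell|-\gamma_0\ell.\tag{14}$$
After passing to a subsequence, one of two cases occurs.

**First case: $\tau\ge\tau_0>0$.** Let $\phi(y)$ be a cut-off which vanishes for $y\le a$, equals $1$ for $y\ge a+d_0$, and satisfies $|\phi'|+|\phi''|\le CV$. By (13),
$$(\partial_t-\kappa_2\Delta)(\phi Y)=\kappa_2\phi''Y-2\kappa_2\partial_y(\phi'Y)\longrightarrow0$$
in distributions on $(\rho,2\rho)\times(0,b)\times(0,\tau_0)$.

Any weak-$*$ limit of $\phi Y$ therefore solves the heat equation and vanishes for $y<a$. By analyticity in space, it is zero. Interior estimates then give $Y\to0$ locally uniformly in $(\rho,2\rho)\times I\times(0,\tau_0)$.

However, by Lemma 8 and (10), the right-hand side of (14) is at most $-\gamma_0\ell_0/2$ for $\ell=\ell_0$. This is a contradiction.

**Second case: $\tau\to0$.** By maximality of $\tau$, we have $X(t+\tau)-X(t)\ge\rho$ for all $t$. So the second bound of Lemma 8 applies at all times with $s=\lceil2L/\rho\rceil\tau$. Choose
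$$\ell^2=16\kappa_2s\log(1/\tau).$$
Then $\ell\to0$, $\ell\sqrt V\to\infty$, and $|D_\ell|\le2M_1\tau=o(\ell)$.

Let $h\in C_c^\infty(0,\tau)$ be a probability density, constructed like $\chi$, with $\|h^{(i)}\|_{L^1}\le(C_3N/\tau)^i$ for $i\le N+2$. Put
$$F(y)=\frac1\rho\int_\rho^{2\rho}\int_0^\tau h(t)\,Y(x,y,t)\,dt\,dx .$$
For large $V$, (14) yields
$$F(a+\tfrac{3\ell}2)-F(a+\tfrac\ell2)\le-V^{-1/2}.\tag{15}$$

We now show that $F$ is much smaller than this. Since $\partial_y^2Y=(\kappa_2^{-1}\partial_t-\partial_x^2)Y$,
$$F^{(2j)}=\frac{(-1)^j}\rho\sum_{i=0}^j\binom ji\kappa_2^{-i}\iint h^{(i)}\,\partial_x^{2(j-i)}Y\,dt\,dx .$$
Let $\Lambda^2=C_3N/(\kappa_2\tau)+A^2$, so that $1\le\Lambda^2\le CNV$. From (13) and $\|h^{(i)}\|_\infty\le\|h^{(i+1)}\|_{L^1}$ we obtain, for $2j\le N$,
$$\|F^{(2j)}\|_{L^\infty(I)}\le C\Lambda^{2j},\qquad\|F^{(2j)}\|_{L^2(a,a+d_0)}\le CNV\Lambda^{2j}e^{-N/20}.$$
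On the interval $(a,a+d_0)$, every $u\in H^2$ satisfies
$$|u(a)|+d_0|u'(a)|\le Cd_0^{-1/2}\big(\|u\|_{L^2}+d_0^2\|u''\|_{L^2}\big).$$
Applying this to $u=F^{(2j)}$ with $2j\le N-2$ gives, for large $V$,
$$|F^{(i)}(a)|\le V^2\Lambda^ie^{-N/20}\qquad(0\le i<N).$$
By Taylor's formula,
$$|F(y)|\le V^2e^{2\ell\Lambda-N/20}+C\,\frac{(2\ell\Lambda)^N}{N!},\qquad a\le y\le a+2\ell .$$

Finally,
$$\Big(\frac{\ell\Lambda}N\Big)^2\le C\,\frac{\log(1/\tau)}N+C\ell^2\le\frac Cp+o(1),$$
with $C$ independent of $p$. We fix $p$ so large that $\ell\Lambda\le N/80$ for large $V$. Then, on $[a,a+2\ell]$,
$$|F|\le V^2e^{-N/40}+C(e/40)^N\le2V^{-3},$$
which contradicts (15). $\square$

## 4.4 Steady pumping

**Theorem 4.** *Assume (H). For all large $V$, $W_{\rm st}(V)\ge\gamma V^{-1/2}$.*

*Proof.* By Theorem 3, the waste has a positive lower bound over any bounded range of flow rates. It therefore suffices to rule out admissible pairs with constant $v\to\infty$ and $\sqrt v\,W\to0$. Suppose that they exist.

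**Averaging in time.** Since $v$ is constant, $\bar\theta=\langle\theta\rangle$ solves $\mathcal L\bar\theta=-\langle g(t,\theta)\rangle\delta_0$, with $\bar\theta=\langle q\rangle$ on $\Sigma_c$. Let $z_1$ be the function $z_f$ for $f=1$; it does not depend on time. By (9) and Lemma 3,
$$\bar\theta(x,a)=\langle q\rangle+\langle\Phi\rangle z_1(x,a)+O(W).$$
Here $\langle\Phi\rangle=k_1\langle\partial_y\Theta(a^-,\cdot)\rangle>0$.

For each fixed $\xi>0$, the cosine coefficient of $\bar\theta$ solves $u''=\xi^2u$ on $(0,a)$. By (9), its Cauchy data at $y=0$ are $O(W)$, so its value at $y=a$ is $O(W)$ too. Consequently, every non-constant cosine coefficient of $\sqrt v\,z_1(\cdot,a)$ tends to zero.

**The boundary layer.** The function $\tilde z=z_1+(a-y)^+/k_1$ solves $\mathcal L\tilde z=-\delta_a$ and vanishes on $\Sigma_c$. Lemma 3 gives $|\tilde z|\le Cv^{-1/2}$ in the porous layer. Testing the equation with $\tilde z$ then gives $\int_\Omega|\nabla\tilde z|^2\le Cv^{-1/2}$. Hence
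$$Z_v(x,\eta)=\sqrt v\,\tilde z\big(x,a+\eta/\sqrt v\big),\qquad 0<\eta<(b-a)\sqrt v,$$
is uniformly bounded, and $\partial_\eta Z_v$ is bounded in $L^2$. Along a subsequence, $Z_v$ converges weakly on bounded sets to a bounded function $Z_\infty$, and the traces at $\eta=0$ converge weakly. By the first step, $Z_\infty(\cdot,0)$ is constant.

Let $\varphi\in C_c^\infty((0,L)\times[0,\infty))$. Testing the equation for $\tilde z$ with $\varphi(x,\sqrt v(y-a)^+)$ and passing to the limit gives
$$\iint\big(k_2\,\partial_\eta Z_\infty\,\partial_\eta\varphi-Z_\infty\,\partial_x\varphi\big)\,d\eta\,dx=-\int_0^L\varphi(x,0)\,dx .$$
So the even extension of $Z_\infty$ in $\eta$ solves
$$\partial_xZ_\infty-k_2\partial_\eta^2Z_\infty=-2\delta_{\{\eta=0\}}.$$

To identify its value at $x=0$, take $\psi\in C_c^\infty(0,\infty)$ and put $n(x)=\int Z_v\psi\,d\eta$. For large $v$,
$$n'-\frac{k_2}vn''=k_2\int Z_v\psi''\,d\eta,\qquad n(0)=0,\qquad n'(L)=0 .$$
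Integrating this equation for $n'$ backwards from $x=L$ gives $|n'|\le C_\psi$, and thus $|n(x)|\le C_\psi x$. The bounded function $Z_\infty$ therefore has zero initial value.

By uniqueness of bounded solutions of the heat equation,
$$Z_\infty(x,0)=-2\int_0^x\frac{ds}{\sqrt{4\pi k_2s}}=-2\sqrt{\frac x{\pi k_2}} .$$
This is not constant, a contradiction. $\square$

# 5 Conclusion

In a periodic cold spell satisfying (H), the least waste of a steady pump of capacity $V$ is of order $V^{-1/2}$. When the flow rate and the inlet temperature are modulated together, Theorems 2 and 3 give
$$\lim_{V\to\infty}\frac{\log\log(1/W_{\rm opt}(V))}{\log V}=\frac12 .$$
A pump with only two settings attains this exponent. By Theorem 1, such a pump can also imitate a heater that is not uniform across the road, for instance one concentrated under the wheel tracks.

We do not know whether the factor $(\log V)^{3/4}$ can be removed, or whether a small modulation of the flow rate would give the same gain as the schedule (5). The results are also asymptotic. With the data of [1], the diffusion time $a^2/\kappa_1$ of the upper layer is about 55 minutes, and our construction uses cycles much shorter than this. The gain at the flow rates of the existing demonstrator remains to be computed.
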